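# Approximation Algorithms for Joint Replenishment and One-Warehouse Multiretailer Problems with Index-Linked Ordering Costs

Claude

*Autonomous unpublished manuscript*

The *joint replenishment problem* (JRP) and the *one-warehouse multiretailer* (OWMR) problem have constant approximation algorithms when retailer ordering costs are stationary. They contain set cover when these costs vary freely over time. We ask what happens when the costs vary together, as they do when they follow a fuel price. Our model has monotone holding costs and two kinds of retailers: cross-docked retailers, as in the JRP, and retailers whose stock is cheaper to hold at the warehouse and whose holding costs have the Monge property. If the ordering costs of the cross-docked retailers are nondecreasing functions of one common index, which may fluctuate arbitrarily, we give a deterministic 3-approximation algorithm. We also determine how the natural linear programming relaxation depends on the rank of the matrix of these costs. Over $T$ periods, its worst-case integrality gap is $\Theta(1)$ for rank one, $\Theta(\log\log T)$ for rank two, and $\Theta(\log T)$ for every fixed rank of at least three.

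*Key words:* deterministic inventory theory; approximation algorithms; time-dependent costs; dynamic programming; integrality gap

## 1. Introduction

In the OWMR problem, a warehouse buys a commodity and passes it on to $N$ retailers, each of which must meet known demands on time over $T$ periods. A warehouse order in period $r$ has a fixed cost $K^0_r$, an order of retailer $i$ in period $s$ has a fixed cost $K^i_s$, and stock is charged for the time it waits. The objective is to minimize the total cost. In the JRP, every retailer is *cross-docked*: its goods leave the warehouse in the period in which they arrive. Even this case is NP-hard (Arkin et al. 1989).

Levi et al. (2008) gave a 1.8-approximation algorithm for the OWMR problem under very general holding costs. They let $K^0_r$ depend on time but required each $K^i_s$ to be stationary, because otherwise the problem is as hard as set cover (Chan et al. 2002). In the reduction, periods are sets, retailers are elements, and a retailer can order for free exactly in the periods that cover it.

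This reduction gives every retailer a private calendar of cheap periods. Ordering costs, however, often change for reasons that retailers share. A delivery may cost $a_i+b_iz_s$, where $a_i$ is a handling fee, $b_i$ is a distance, and $z_s$ is the price of fuel. Does the difficulty come from the fluctuation of the costs, or from disagreement among the retailers about which periods are cheap?

Earlier work does not seem to address this question. For stationary retailer costs, Bienkowski et al. (2014) improved the guarantee for the JRP to 1.791. Stauffer et al. (2011) obtained a combinatorial 2-approximation for the OWMR problem by recombining single-location solutions, and Gayon et al. (2017) extended it to richer cost structures. Naor and Tsachor (2026) studied an online JRP in which the joint cost varies over time and the item costs do not. The usual way to coordinate the two echelons is to move a retailer order to a nearby warehouse order. With time-dependent costs, the new period can be arbitrarily more expensive than the old one. To our knowledge, only logarithmic guarantees (Chan et al. 2002) were available for the JRP with $K^i_s=b_iz_s$ and arbitrary $z$.

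We show that fluctuation alone is not an obstacle to a constant guarantee. We use the two retailer types of Levi et al. (2008), with their J-retailers cross-docked (see §2). If the cross-docked retailers agree on how the periods rank from cheap to expensive, we obtain a deterministic 3-approximation algorithm. The remaining ordering costs are arbitrary.

For the JRP the algorithm is combinatorial. We replace each retailer's ordering costs by *imputed costs*, each of which depends on only three warehouse orders. The imputed total is within a factor of three of the retailer's optimal cost, simultaneously for all warehouse schedules. Under a common ranking, the sum of these totals can be minimized exactly by dynamic programming.

We then allow several indices. If the cost matrix of the cross-docked retailers has rank one, two, or any fixed $d\ge3$, the worst-case integrality gap of the natural linear program (LP) is $\Theta(1)$, $\Theta(\log\log T)$, or $\Theta(\log T)$, respectively. The upper bounds come with rounding algorithms. Here our contribution is a reduction, in both directions, between the inventory problem and geometric hitting set problems. The hitting set results themselves are due to Varadarajan (2010), Chan et al. (2012), and Pach and Tardos (2013). Bansal and Pruhs (2014) made a similar use of geometric covering in scheduling.

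In the appendix, we let per-unit purchase prices follow the common ranking as well, and obtain a randomized constant approximation algorithm. This covers speculative buying, which the monotonicity assumptions of Levi et al. (2008) exclude.

Section 2 states the assumptions, and §3 presents the LP. Section 4 develops the 3-approximation algorithm, §5 treats several indices, and §6 lists open questions.

## 2. The Cost Structure

A *demand point* is a pair $(i,t)$ such that retailer $i$ has positive demand in period $t$. It must be served by a pair $\lceil r,s\rfloor$, consisting of a warehouse order in period $r$ and an order of retailer $i$ in period $s$, with $r\le s\le t$. The resulting holding cost for the whole demand is $H^{it}_{rs}$. Each retailer is a *J-retailer* or a *W-retailer*. Properties 1–3 are assumed throughout.

*Property 1: Nonnegativity.* All costs $K^0_r$, $K^i_s$, and $H^{it}_{rs}$ are nonnegative rational numbers.

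*Property 2: J-retailers.* A J-retailer is cross-docked, so it uses only pairs $\lceil s,s\rfloor$. The cost $H^{it}_s:=H^{it}_{ss}$ is nonincreasing in $s$.

*Property 3: W-retailers.* A W-retailer may use any pair. The cost $H^{it}_{rs}$ is nonincreasing in $r$ and in $s$. It also has the Monge property: $H^{it}_{rs'}+H^{it}_{r's}\ge H^{it}_{rs}+H^{it}_{r's'}$ whenever $r<r'\le s<s'\le t$.

The JRP is the case with no W-retailers. With stationary ordering costs, cross-docking the J-retailers loses nothing (Levi et al. 2008, Lemma 1), so our model contains theirs.

With time-dependent costs, cross-docking is a real assumption, and it cannot simply be dropped. Let warehouse orders cost one in odd periods, let retailer orders be free in even periods, and make all other orders prohibitive. Give each element $i$ of a set cover instance one demand, in period $T$. Let $H^{iT}_{rs}$ be zero if $r=s$, or if $(r,s)=(2j-1,2j)$ and set $j$ contains $i$, and prohibitive otherwise. These holding costs have the monotonicity that Levi et al. require of J-retailers. Without cross-docking they encode set cover, although all retailers have the same ordering costs.

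The last property is assumed only where we say so.

*Property 4: Common ranking.* The periods can be ranked so that $K^i_s\le K^i_{s'}$ for every J-retailer $i$ whenever $s$ is ranked before $s'$.

Equivalently, $K^i_s=f_i(z_s)$ for some sequence $z$ and nondecreasing functions $f_i$. This holds whenever the *cost matrix*, by which we mean $(K^i_s)$ restricted to the J-retailers, has rank one. If a common ranking exists, sorting the periods by the column sums of this matrix finds one.

For a set $S$ of warehouse order periods, let $C_i(S)$ be the minimum ordering and holding cost of retailer $i$. By monotonicity, each demand can use the latest retailer order, and each retailer order the latest warehouse order. Hence the recursion of Wagner and Whitin (1958) computes $C_i(S)$. For a vector $y$ indexed by periods, write $y(S)=\sum_{s\in S}y_s$. The optimal cost is then
$$opt=\min_S\Big\{K^0(S)+\sum_{i=1}^N C_i(S)\Big\}.$$

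## 3. A Linear Program

We use the relaxation of Levi et al. (2008). It has a variable $x^{it}_{rs}$ for each demand point and each pair permitted to serve it:
$$
\begin{aligned}
\text{minimize}\quad&\sum_rK^0_ry^0_r+\sum_{i=1}^N\Big(\sum_sK^i_sy^i_s+\sum_{t,r,s}H^{it}_{rs}x^{it}_{rs}\Big)\\
\text{subject to}\quad&\sum_{r,s}x^{it}_{rs}=1,\qquad\sum_rx^{it}_{rs}\le y^i_s,\qquad\sum_sx^{it}_{rs}\le y^0_r,\qquad x,y\ge0.
\end{aligned}
$$
Let $(x,y)$ be an optimal solution and $opt_{\rm LP}$ its value. Write $L_0$ for the first sum in the objective and $L_i$ for the term of retailer $i$.

The *random shift* with step $c$ rounds a vector $y^i$ as follows. Put $Y_s=y^i([1,s])$ and choose $\alpha$ uniformly from $(0,c]$. Select period $s$ if $(Y_{s-1},Y_s]$ contains a point of $\alpha+c\mathbb Z$. Period $s$ is selected with probability at most $y^i_s/c$, and every interval $I$ of periods with $y^i(I)\ge c$ contains a selected period.

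The next lemma is implicit in the analysis of Algorithm 2 of Levi et al. (2008), which never moves the order of a W-retailer. We include the proof for completeness.

**Lemma 1.** *If $S$ meets every interval $I$ with $y^0(I)\ge1/2$, then $C_i(S)\le2L_i$ for every W-retailer $i$.*

*Proof.* Fix a demand point $(i,t)$. Among the cheapest vectors $x^{it}$ with the given sums over $r$ and over $s$, take one that maximizes $\sum rs\,x^{it}_{rs}$. By the Monge property, its support is a chain in the componentwise order. So there are nonincreasing step functions $r(\beta)\le s(\beta)$ on $(0,1)$ such that $x^{it}_{rs}$ is the measure of $\{\beta:r(\beta)=r,\ s(\beta)=s\}$.

Place the retailer's orders by a random shift of $y^i$ with step $1/2$. In expectation, this at most doubles its fractional ordering cost. Let $\beta$ be the distance from $Y_t\ge1$ back to the nearest shift point, and let $s\le t$ be the period selected by that point. Then $\beta$ is uniform on $[0,1/2)$. With probability one, $y^i([s(\beta),t])>\beta$, and so $s\ge s(\beta)$.

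The interval $[r(\beta+\frac12),r(\beta)]$ has $y^0$-weight at least $1/2$, so it contains some $r\in S$. We have $r\le r(\beta)\le s(\beta)\le s$. The pair $\lceil r,s\rfloor$ therefore serves the demand, at cost at most $H^{it}_{r(\beta+1/2),\,s(\beta+1/2)}$. The expectation of this bound is at most $2\sum_{r,s}H^{it}_{rs}x^{it}_{rs}$. ∎

## 4. The Imputed Cost Algorithm

In §§4.1–4.3 we fix one J-retailer and drop the index $i$. We also fix a ranking of the periods along which its costs $K_s$ are nondecreasing.

Subtract $H^t_t$ from every $H^t_s$. This lowers the cost of all integer and fractional solutions by the same amount, so we may assume that $H^t_t=0$. Add artificial periods $0$ and $T+1$, ranked before all others. Let $H^t_0=M$ for each demand point, where $M$ exceeds six times the sum of all cost coefficients of the instance. We allow service from period $0$ at this cost. All our bounds on $C(S)$ will be below $M$, so the final solutions never use it. For periods $t$ without demand, put $H^t_s=0$.

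For $0\le u<v\le T+1$, let $(u,v)$ be the interval of periods strictly between $u$ and $v$, and define
$$A(u,v)=\sum_{u<t<v}H^t_u.$$
The *gaps* of a set $X\subseteq\{1,\dots,T\}$ are the intervals between consecutive elements of $X\cup\{0,T+1\}$. Let $h(X)$ be the sum of $A$ over the gaps of $X$. Then
$$C(S)=\min_{X\subseteq S}\{K(X)+h(X)\}.$$
For $u\le u'<v'\le v$ we have
$$A(u,v')+A(u',v)\le A(u,v)+A(u',v'),\tag{1}$$
because the right side minus the left side is $\sum_{v'\le t<v}(H^t_u-H^t_{u'})\ge0$.

### 4.1. Lot Sizing at a Uniform Price

Suppose that the retailer has a free order in period $u$ and may place further orders anywhere in $(u,v)$ at a price of $\kappa$ each. The minimum cost of serving the demands in $(u,v)$ is
$$\Phi(u,v;\kappa)=\min\Big\{\kappa p+\sum_{j=0}^pA(a_j,a_{j+1}):\ p\ge0,\ u=a_0<\dots<a_{p+1}=v\Big\}.$$
We call such a sequence a *plan* with $p$ orders. Let $n(u,v;\kappa)$ be the smallest number of orders in an optimal plan.

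As a function of $\kappa$, the value $\Phi$ is continuous and piecewise linear, with slope $n(u,v;\kappa)$ away from its breakpoints. It is zero at $\kappa=0$ and equals $A(u,v)$ for large $\kappa$. A plan has either no orders or at least one. Hence, for $0\le\theta\le\infty$,
$$\int_0^\theta n(u,v;\kappa)\,d\kappa=\Phi(u,v;\theta)\ge\min\{A(u,v),\theta\}.\tag{2}$$

The key fact is that a free order never increases the number of paid orders. The proof uses the path-swapping argument for Monge costs (see Aggarwal et al. 1994).

**Lemma 2.** *For $u<w<v$ and $\kappa>0$, we have $n(u,w;\kappa)+n(w,v;\kappa)\le n(u,v;\kappa)$.*

*Proof.* Let $a=(a_0,\dots,a_{p+1})$ be an optimal plan for $(u,v)$ with $p=n(u,v;\kappa)$. Concatenate optimal plans for $(u,w)$ and $(w,v)$ that have the fewest orders. This gives a plan $b=(b_0,\dots,b_{q+1})$ for $(u,v)$ with $q=n(u,w;\kappa)+n(w,v;\kappa)+1$. It is a cheapest plan containing $w$, and it has the fewest orders among the cheapest such plans.

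Suppose that $q\ge p+2$. Let $j\in\{0,\dots,p\}$ be the smallest index with $b_{j+2}\le a_{j+1}$; the index $p$ qualifies. By minimality, or trivially if $j=0$, we have $a_j<b_{j+1}$. Consider the plans
$$(a_0,\dots,a_j,b_{j+2},\dots,b_{q+1})\qquad\text{and}\qquad(b_0,\dots,b_{j+1},a_{j+1},\dots,a_{p+1}).$$
They have $q-1$ and $p+1$ orders, so both have fewer than $q$. By (1), their total cost is at most that of $a$ and $b$. One of them contains $w$, and the other costs at least as much as $a$. The one that contains $w$ therefore costs no more than $b$ and has fewer orders, a contradiction. Thus $q\le p+1$. ∎

Call intervals $(u_1,v_1),(u_2,v_2),\dots$ *nonoverlapping* if $v_j\le u_{j+1}$ for all $j$. If they lie within $(u,v)$, then repeated use of Lemma 2 gives
$$\sum_jn(u_j,v_j;\kappa)\le n(u,v;\kappa).\tag{3}$$

### 4.2. Imputed Costs

For $u<w<v$, define the *imputed cost* of an order in period $w$ by
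$$\delta(u,w,v)=\Phi(u,v;K_w)-\Phi(u,w;K_w)-\Phi(w,v;K_w).$$
This is what a free order in period $w$ would be worth to the retailer if it could order anywhere in $(u,v)$ at the price $K_w$. Concatenating plans shows that $\delta(u,w,v)\le K_w$.

For $w\in S$, consider the elements of $S\cup\{0,T+1\}$ that are ranked before $w$. Among them, let $u_w$ and $v_w$ be the nearest to $w$ on the left and on the right. The *imputed total* of $S$ is
$$P(S)=h(S)+\sum_{w\in S}\delta(u_w,w,v_w).\tag{4}$$
Formula (4) is the form that we will optimize. The next form is the one that we will analyze.

**Lemma 3.** *Let $S_\kappa=\{s\in S:K_s\le\kappa\}$. Then*
$$P(S)=\int_0^\infty\sum_{(u,v)\text{ a gap of }S_\kappa}n(u,v;\kappa)\,d\kappa.\tag{5}$$

*Proof.* Let $\Psi(\kappa)$ be the sum of $\Phi(u,v;\kappa)$ over the gaps of $S_\kappa$. Then $\Psi(0)=0$, and $\Psi(\kappa)=h(S)$ for large $\kappa$. Between changes of $S_\kappa$, the slope of $\Psi$ is the integrand in (5).

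As $\kappa$ grows, insert the elements of $S$ one at a time, in the order of the ranking. Element $w$ enters at $\kappa=K_w$, splits the gap $(u_w,v_w)$, and lowers $\Psi$ by $\delta(u_w,w,v_w)$. This amount is zero if $K_w=0$. Thus $h(S)$ equals the integral minus the sum of the imputed costs. ∎

We compare $P(S)$ with $C(S)$ through a third quantity. Define the *value* of an interval by
$$\operatorname{val}(u,v)=\min\Big\{A(u,v),\ \min_{s\in S\cap(u,v)}K_s\Big\},$$
where a minimum over the empty set is infinite. Let $Q(S)$ be the largest total value of a family of nonoverlapping intervals.

**Lemma 4.** *For every $S$, we have $Q(S)\le P(S)\le C(S)$.*

*Proof.* Take nonoverlapping intervals $(u_j,v_j)$, and let $\theta_j$ be the minimum of $K_s$ over $S\cap(u_j,v_j)$. If $\kappa<\theta_j$, then $(u_j,v_j)$ lies within a gap of $S_\kappa$. By (3), the integrand in (5) is at least $\sum_{j:\,\kappa<\theta_j}n(u_j,v_j;\kappa)$. Integrating and using (2) gives $P(S)\ge\sum_j\operatorname{val}(u_j,v_j)$. This proves the first inequality.

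Now let $X\subseteq S$. The gaps of $S_\kappa$ subdivide those of $X_\kappa$, so (3) and (5) give $P(S)\le P(X)$. By (4) and the bound $\delta(u,w,v)\le K_w$, we have $P(X)\le h(X)+K(X)$. Minimizing over $X$ proves the second inequality. ∎

### 4.3. The Pruning Procedure

To bound $C(S)$ from above, we use a reverse-delete procedure. Start with $X=S$, and examine the elements of $S$ in order of nonincreasing cost. When $s$ is examined, let $I_s$ be the interval between its two neighbors in the current set $X\cup\{0,T+1\}$. Delete $s$ if $A(I_s)\le K_s$, and keep it otherwise.

**Lemma 5.** *The final set $X$ satisfies $K(X)\le2Q(S)$ and $h(X)\le Q(S)$. Hence $C(S)\le3Q(S)$.*

*Proof.* Every element of $S\cap I_s$ other than $s$ was deleted before $s$ was examined, so it costs at least $K_s$. Therefore $\operatorname{val}(I_s)=\min\{A(I_s),K_s\}$. This equals $K_s$ if $s$ is kept and $A(I_s)$ if $s$ is deleted.

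Let $X=\{s_1<\dots<s_m\}$, and put $s_0=0$ and $s_{m+1}=T+1$. Kept elements are present throughout, so $I_{s_j}$ lies within $(s_{j-1},s_{j+1})$. The intervals $I_{s_j}$ with odd $j$ are thus nonoverlapping, and so are those with even $j$. This gives $K(X)\le2Q(S)$.

Let $G$ be a gap of $X$. If $G$ contains no element of $S$, then $\operatorname{val}(G)=A(G)$. Otherwise $G=I_s$ for the last element $s$ deleted from $G$, and again $\operatorname{val}(G)=A(G)$. The gaps are nonoverlapping, so $h(X)\le Q(S)$. ∎

Restoring the retailer index, we have shown that
$$P_i(S)\le C_i(S)\le3P_i(S)\qquad\text{for every J-retailer }i\text{ and every }S.\tag{6}$$

### 4.4. Choosing the Warehouse Orders

Now assume Property 4, and use the common ranking for all J-retailers. The periods $u_w$ and $v_w$ in (4) are then the same for all of them. In this subsection, sums over $i$ run over the J-retailers.

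**Lemma 6.** *Under Property 4, a set $S$ that minimizes $K^0(S)+3\sum_iP_i(S)$ can be found with $O(NT^4)$ arithmetic operations.*

*Proof.* Call $w\in(u,v)$ *eligible* for $(u,v)$ if it is ranked after both $u$ and $v$. Define
$$F(u,v)=\min\Big\{3\sum_iA_i(u,v),\ \min_{w\text{ eligible}}\Big[K^0_w+3\sum_i\delta_i(u,w,v)+F(u,w)+F(w,v)\Big]\Big\}.$$
Consider the terms of the objective that belong to orders and gaps within $(u,v)$, when $u,v\in S\cup\{0,T+1\}$ and $Z=S\cap(u,v)$ consists of eligible periods. These terms depend only on $u$, $v$, and $Z$. We claim that their minimum over $Z$ is $F(u,v)$.

The empty set gives the first option in the recursion. If $Z$ is nonempty, its first-ranked element $w$ has $(u_w,v_w)=(u,v)$. The other elements of $Z$ are eligible for $(u,w)$ or for $(w,v)$, and these two intervals contribute independently. Conversely, a period eligible for $(u,w)$ or $(w,v)$ is ranked after $w$, and so it is eligible for $(u,v)$. The claim follows by induction on $v-u$. All periods are eligible for $(0,T+1)$, so $F(0,T+1)$ is the required minimum.

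For each $i$, $w$, and $u$, one Wagner–Whitin recursion gives $\Phi_i(u,v;K^i_w)$ for all $v$ in $O(T^2)$ operations. This work dominates the running time. ∎

The recursion builds the Cartesian tree of $S$ (Vuillemin 1980). Let $S_J$ be the set that it finds, and let $S^*$ be the warehouse orders of an optimal solution. By (6),
$$K^0(S_J)+\sum_iC_i(S_J)\le K^0(S_J)+3\sum_iP_i(S_J)\le K^0(S^*)+3\sum_iP_i(S^*)\le K^0(S^*)+3\sum_iC_i(S^*).\tag{7}$$
This proves the following theorem.

**Theorem 1.** *The JRP with monotone holding costs and a common ranking has a deterministic combinatorial 3-approximation algorithm that uses $O(NT^4)$ arithmetic operations.*

### 4.5. Combining the Two Types of Retailers

Solve the LP for the instance that contains only the W-retailers. Let $S_W$ be a cheapest set of periods that meets every interval of $y^0$-weight at least $1/2$. It can be found by a shortest path computation, and the random shift shows that $K^0(S_W)\le2L_0$. By Lemma 1,
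$$K^0(S_W)+\sum_{i\text{ of type W}}C_i(S_W)\le2K^0(S^*)+2\sum_{i\text{ of type W}}C_i(S^*).\tag{8}$$
Place warehouse orders in $S_J\cup S_W$. Additional warehouse orders never increase any $C_i$. Because (7) loses nothing on the warehouse cost, the sum of (7) and (8) is at most $3\,opt$.

**Theorem 2.** *Under Properties 1–4, the OWMR problem has a deterministic 3-approximation algorithm. The ordering costs of the warehouse and of the W-retailers may depend on time arbitrarily.*

## 5. Several Indices

We now drop Property 4 and return to an optimal LP solution $(x,y)$ of the whole instance.

### 5.1. Reduction to a Hitting Set Problem

A *range* is an interval $I$ of periods, or a set $\{s\in I:K^i_s<\theta\}$, where $i$ is a J-retailer and $\theta>0$. A set $S$ is a *net* if it meets every range $R$ with $y^0(R)\ge1/2$. There are $O(NT^3)$ ranges.

**Lemma 7.** *If $S$ is a net, then $C_i(S)\le6L_i$ for every retailer $i$.*

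*Proof.* Lemma 1 covers the W-retailers. For a J-retailer, Lemma 5 shows that it suffices to prove $Q_i(S)\le2L_i$.

Fix $I=(u,v)$, and let $\theta$ be the minimum of $K^i_s$ over $S\cap I$. The set $R=\{s\in I:K^i_s<\theta\}$ misses $S$, so $y^0(R)<1/2$. Put $\mu=y^i(I\setminus R)$. The fractional orders of retailer $i$ in $I$ cost at least $\theta\mu$. (If $\theta=\infty$, then $\mu=0$ and we read this product as zero.)

A demand in a period $t\in I$ is served from within $I$ to an extent of at most $y^0(R)+\mu$. The rest is served from periods up to $u$, at a rate of at least $H^{it}_u$. The orders and demands in $I$ therefore contribute at least
$$\theta\mu+\max\{0,\tfrac12-\mu\}\,A_i(u,v)\ \ge\ \tfrac12\operatorname{val}(u,v)$$
to $L_i$. Nonoverlapping intervals account for disjoint parts of $L_i$, which completes the proof. ∎

It remains to find a cheap net. A *trace* of a set family on $X$ is a nonempty intersection of $X$ with a member of the family. We use the following case of the quasi-uniform sampling theorem.

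**Fact A** (Chan et al. 2012, building on Varadarajan 2010). *Let $\mathcal R$ be a family of subsets of a finite ground set with nonnegative costs $K$, and let $\varphi\ge2$. Suppose that, for every subset $X$ and every $k\ge1$, the family has at most $\varphi|X|k^2$ distinct traces on $X$ of size at most $k$. Let $\bar y\ge0$ satisfy $\bar y(R)\ge1$ for all $R\in\mathcal R$. Then a randomized polynomial-time algorithm finds a set that meets all members of $\mathcal R$ and has expected cost $O(\log\varphi)\sum_sK_s\bar y_s$.*

### 5.2. Upper Bounds

For rank two we need a counting bound of a type that is standard in geometry. We give a direct proof.

**Lemma 8.** *Let $z_1,\dots,z_n\in\mathbb R^2$. For $a\in\mathbb R^2$, put $Y_j(a)=\{l\le j:\langle a,z_l\rangle<1\}$. As $j$ and $a$ vary, at most $4nk^2$ distinct nonempty sets $Y_j(a)$ have size at most $k$.*

*Proof.* Form a tree whose nodes are the pairs $(j,Y)$ such that $0\le j\le n$, $|Y|\le k$, and $Y=Y_j(a)$ for some $a$. The parent of $(j,Y)$ is $(j-1,Y\setminus\{j\})$. Every node has at most two children.

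If $(j-1,Y)$ has two children, then the convex set $\{a:Y_{j-1}(a)=Y\}$ meets the line $\langle a,z_j\rangle=1$. For fixed $j$, choose one point of this line for each such $Y$, and order the sets along the line. The membership of each $l$ changes at most once in this order. So all these sets lie in the union of the first and the last, which has at most $2k$ elements. Consecutive sets differ, so there are at most $2k+1$ of them.

The tree thus has at most $1+n(2k+1)\le4nk$ leaves. Each path from the root to a leaf carries at most $k$ distinct nonempty sets. ∎

**Theorem 3.** *Under Properties 1–3, a randomized polynomial-time algorithm finds a solution of expected cost at most $\gamma\cdot opt_{\rm LP}$, where:*

(a) *$\gamma=O(\log(m+1))$ if the J-retailers can be divided into $m\ge1$ groups, each with a common ranking;*

(b) *$\gamma=O(\log\log T)$ if the cost matrix has rank at most two;*

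(c) *$\gamma=O(d\log T)$ if the cost matrix has rank at most $d$, where $d\ge1$;*

(d) *$\gamma=O(d\log(2+\log\Delta))$ if the cost matrix is given as $K^i_s=\sum_{j=1}^da_{ij}z_{js}$, with $a_{ij}\ge0$ and $1\le z_{js}\le\Delta$.*

*Proof.* By Lemma 7, in parts (a)–(c) it suffices to find a net of expected cost $O(\gamma)L_0$.

(a) Every range is the intersection of an interval with an initial segment of one of the $m$ rankings. For a given ranking, a trace on $X$ is determined by its last-ranked element and by how many of its elements lie on each side of that element. So there are at most $m|X|k^2$ traces of size at most $k$. Apply Fact A with $\bar y=2y^0$ to the ranges of weight at least $1/2$.

(b) Halve the horizon recursively, as in Aronov et al. (2010). This gives $O(\log T)$ levels of blocks, with the blocks of each level disjoint. Every interval is a single period or the union of a suffix of one block and a prefix of another. Let $\mathcal R$ consist of the ranges of weight at least $1/4$ whose defining interval is a prefix or suffix of a block. Every range of weight at least $1/2$ contains a member of $\mathcal R$.

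Write $K^i_s=\langle a_i,z_s\rangle$ with $a_i,z_s\in\mathbb R^2$. The condition $K^i_s<\theta$ becomes $\langle a_i/\theta,z_s\rangle<1$. For each block $B$, apply Lemma 8 to $X\cap B$, once in increasing and once in decreasing order of time. The block contributes at most $8|X\cap B|k^2$ traces of size at most $k$. Summing over the blocks, Fact A applies with $\varphi=O(\log T)$ and $\bar y=4y^0$.

(c) Write $K^i_s=\langle a_i,z_s\rangle$ with vectors in $\mathbb R^d$. The $T$ halfspaces $\{a:\langle a,z_s\rangle<1\}$ have at most $\sum_{j\le d}\binom Tj\le(T+1)^d$ membership patterns. Hence there are at most $T^2(T+1)^d$ distinct ranges. The greedy algorithm (Chvátal 1979) finds a net of cost $O(d\log T)L_0$.

(d) Round each $z_{js}$ down to a power of two, $\tilde z_{js}$, and put $\tilde K^i_s=\max_ja_{ij}\tilde z_{js}$. Then $\tilde K^i_s\le K^i_s\le2d\tilde K^i_s$. A set $U=\{s:\tilde K^i_s<\theta\}$ is determined by one threshold for each rounded index, so there are at most $(2+\log_2\Delta)^d$ such sets. For each $U$, its intersections with intervals have at most $|X|k$ traces of size at most $k$. Fact A now gives a net for the costs $\tilde K$, of expected cost $O(d\log(2+\log\Delta))L_0$.

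The proof of Lemma 7 uses only the feasibility of $(x,y)$, so it applies to the costs $\tilde K$. Returning to the costs $K$, each retailer pays at most $12dL_i$. ∎

The dependence on $m$ in part (a) is of the best possible order unless P = NP. Indeed, the set cover instances of §1 have $m\le N$, and set cover on $N$ elements is NP-hard to approximate within $(1-\epsilon)\ln N$ (Dinur and Steurer 2014).

### 5.3. Lower Bounds

We use two constructions of Pach and Tardos (2013). In the version arXiv:1012.1240, they appear in Lemma 3.1 and in the proofs of Theorems 1 and 2.

**Fact B.** *There is a constant $c>0$ such that, for every sufficiently large $T$, each of the following exists for some $n$ with $\sqrt T\le n\le T$.*

(i) *A set of $n$ points in the plane such that at least $n/2$ of them are needed to meet all axis-parallel rectangles that contain at least $g=c\log\log n$ of the points.*

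(ii) *A set of $n$ points in the positive orthant of $\mathbb R^4$ such that at least $n/2$ of them are needed to meet all boxes $\prod_j[0,b_j]$ that contain at least $g=c\log n$ of the points.*

Call the rectangles and boxes with at least $g$ points *heavy*. The exponential scaling in the next proof is the device by which Pach and Tardos turn boxes into halfspaces.

**Lemma 9.** *There are JRP instances with $T$ periods and unit warehouse ordering costs whose integrality gap is $\Omega(\log\log T)$ with a cost matrix of rank at most two, and $\Omega(\log T)$ with a cost matrix of rank at most three.*

*Proof.* In each coordinate, replace the values by their positions $1,\dots,n$ in sorted order, breaking ties arbitrarily. Every subset previously cut out by a rectangle or box is still cut out by one, so Fact B continues to hold. Identify each point with the period $s$ given by its first coordinate. Let $K^0_s=1$ and $\Lambda=n^5$.

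In case (i), write the points as $(s,z_s)$. Create a retailer for each heavy rectangle $[a,t]\times[b,b']$ with integer corners in $[1,n]^2$. It has one demand, in period $t$. Its holding cost is zero from periods in $[a,t]$ and $n$ from earlier periods. Its ordering costs are
$$K^i_s=\Lambda^{2(z_s-b')-1}+\Lambda^{2(b-z_s)-1}.$$
Every row of the cost matrix is a combination of the two indices $\Lambda^{2z_s}$ and $\Lambda^{-2z_s}$.

In case (ii), write the points as $(s,z_{1s},z_{2s},z_{3s})$. Create a retailer for each heavy box with upper corner $(t,b_1,b_2,b_3)\in\{1,\dots,n\}^4$. It has one demand, in period $t$, no holding costs, and ordering costs
$$K^i_s=\sum_{j=1}^3\Lambda^{2(z_{js}-b_j)-1}.$$
This matrix has rank at most three.

In both cases there are at most $n^4$ retailers. A retailer pays at most $3/\Lambda$ if it is served from a point of its rectangle or box, and at least $n$ otherwise. By Fact B, $opt\ge n/2$.

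For a fractional solution, set $y^0_s=1/g$ for all $s$, and spread each retailer's order and demand evenly over the points of its rectangle or box. This is feasible and costs at most $n/g+1$. The gap is therefore $\Omega(g)$. Finally, extend the horizon to $T$ periods by repeating the ordering costs of period $n$, with no further demand. ∎

A cost matrix of rank one has a common ranking. Parts (a)–(c) of Theorem 3 and Lemma 9 thus give the following classification.

**Theorem 4.** *Consider the instances with $T$ periods that satisfy Properties 1–3 and have a cost matrix of rank at most $d$. The worst-case integrality gap of the LP is $\Theta(1)$ for $d=1$, $\Theta(\log\log T)$ for $d=2$, and $\Theta(\log T)$ for every fixed $d\ge3$. The same holds for the JRP alone.*

## 6. Conclusions

Stationary retailer ordering costs are not needed for a constant guarantee. In the model of §2, it is enough that the cross-docked retailers rank the periods in the same way, or in a bounded number of ways.

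We do not know whether the factor of 3 can be brought down to the factors known for stationary costs. The lower bounds of §5.3 also leave two questions. They concern the LP, so they do not exclude constant guarantees for rank two or three by other methods. They also use indices with an exponentially large range. Theorem 3(d) shows that an unbounded range is necessary when the costs are nonnegative combinations of a fixed number of indices, but the exact dependence on $\Delta$ remains open.

## Appendix. Index-Linked Purchase Prices

Suppose that serving demand point $(i,t)$ by the pair $\lceil r,s\rfloor$ costs $p^{it}_r+H^{it}_{rs}$, where the purchase cost $p^{it}_r\ge0$ is nondecreasing along the common ranking. This sum need not be monotone in time, so it can pay to buy early. Add the purchase costs to the LP, and let $(x,y)$ be an optimal solution.

Call the intersection of an interval with an initial segment of the ranking a *window*. By Fact A and the count in Theorem 3(a), we can find a set $S$ of expected cost $O(L_0)$ that meets every window of $y^0$-weight at least $1/4$. These are the warehouse orders.

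We next filter the LP solution, following Lin and Vitter (1992). Let $c_{it}$ be the fractional purchase and holding cost of $(i,t)$. Call a pair in the support of $x^{it}$ *good* if it costs at most $2c_{it}$. By Markov's inequality, the good pairs have total weight at least $1/2$.

*J-retailers.* The set
$$B_t=\{s\le t:\ H^{it}_s\le2c_{it},\ p^{it}_s\le2c_{it}\}$$
is a window of $x^{it}$-weight at least $1/2$, so it meets $S$. Let $w$ be the first-ranked element of $S\cap B_t$. The elements of $B_t$ ranked before $w$ form a window that misses $S$, so their $x^{it}$-weight is below $1/4$. The remaining elements form a set $B'_t$ with $y^i(B'_t)\ge1/4$.

Define a vector $\bar y$ on $S$ by the following version of the two-sided push of Levi et al. (2008). For each period $s$, consider the elements of $S$ ranked no later than $s$. Add $y^i_s$ to the nearest one at or before period $s$, and to the nearest one at or after period $s$, where these exist. By Property 4, $\bar y$ costs at most twice as much as $y^i$.

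For $s\in B'_t$, the period $w$ is among the elements considered. So one of the two recipients lies between $s$ and $w$ in time, and it is ranked no later than $s$. It therefore belongs to $B_t$. Hence $\bar y(S\cap B_t)\ge1/4$ for every demand point $(i,t)$.

Apply Fact A on the ground set $S$ to the vector $4\bar y$. This gives retailer orders that meet every $B_t$, at an expected cost of $O(1)\sum_sK^i_sy^i_s$. Each demand point then pays at most $4c_{it}$.

*W-retailers.* As in Lemma 1, we may assume that the support of $x^{it}$ is a chain; the rearrangement does not change the purchase cost. Let $\lceil r_1,s_1\rfloor$ be the earliest good pair. Let $\lceil r_2,s_2\rfloor$ be a weighted median of the good pairs, so that those at or before it and those at or after it each have weight at least $1/4$.

The window $\{r\in[r_1,r_2]:p^{it}_r\le2c_{it}\}$ has $y^0$-weight at least $1/4$, so it contains some $r\in S$. Place the retailer's orders by a random shift of $y^i$ with step $1/4$, at an expected cost of at most $4\sum_sK^i_sy^i_s$. One of these orders, $s$, lies in $[s_2,t]$. Then $r\le r_2\le s_2\le s$, and $H^{it}_{rs}\le H^{it}_{r_1s_1}\le2c_{it}$. Again the demand point pays at most $4c_{it}$.

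Adding up these costs proves the last theorem.

**Theorem 5.** *Under Properties 1–4, with nonnegative purchase costs that are nondecreasing along the common ranking, the OWMR problem has a randomized constant approximation algorithm, and the LP has a constant integrality gap.*

In particular, suppose that the cross-docked retailers have stationary ordering costs and that the warehouse pays an arbitrary nonnegative unit price in each period. Ranking the periods by that price shows that Theorem 5 applies.

## References

Aggarwal, A., B. Schieber, T. Tokuyama. 1994. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* **12** 263–280.

Arkin, E., D. Joneja, R. Roundy. 1989. Computational complexity of uncapacitated multi-echelon production planning problems. *Oper. Res. Lett.* **8** 61–66.

Aronov, B., E. Ezra, M. Sharir. 2010. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.* **39** 3248–3282.

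Bansal, N., K. Pruhs. 2014. The geometry of scheduling. *SIAM J. Comput.* **43** 1684–1698.

Bienkowski, M., J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, J. Sgall. 2014. Better approximation bounds for the joint replenishment problem. *Proc. 25th ACM-SIAM Sympos. Discrete Algorithms*, 42–54.

Chan, L. M. A., A. Muriel, Z.-J. M. Shen, D. Simchi-Levi, C.-P. Teo. 2002. Effective zero-inventory-ordering policies for the single-warehouse multiretailer problem with piecewise linear cost structures. *Management Sci.* **48** 1446–1460.

Chan, T. M., E. Grant, J. Könemann, M. Sharpe. 2012. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proc. 23rd ACM-SIAM Sympos. Discrete Algorithms*, 1576–1585.

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* **4** 233–235.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. 46th ACM Sympos. Theory Comput.*, 624–633.

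Gayon, J.-P., G. Massonnet, C. Rapine, G. Stauffer. 2017. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Math. Oper. Res.* **42** 854–875.

Levi, R., R. Roundy, D. Shmoys, M. Sviridenko. 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Sci.* **54** 763–776.

Lin, J.-H., J. S. Vitter. 1992. ε-approximations with minimum packing constraint violation. *Proc. 24th ACM Sympos. Theory Comput.*, 771–782.

Naor, J., T. Tsachor. 2026. Tight bounds for paging with delay and joint replenishment with varying opening costs. arXiv:2610.30430.

Pach, J., G. Tardos. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* **26** 645–658.

Stauffer, G., G. Massonnet, C. Rapine, J.-P. Gayon. 2011. A simple and fast 2-approximation algorithm for the one-warehouse multi-retailers problem. *Proc. 22nd ACM-SIAM Sympos. Discrete Algorithms*, 67–79.

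Varadarajan, K. 2010. Weighted geometric set cover via quasi-uniform sampling. *Proc. 42nd ACM Sympos. Theory Comput.*, 641–648.

Vuillemin, J. 1980. A unifying look at data structures. *Comm. ACM* **23** 229–239.

Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5** 89–96.
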